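# ALTERNATING SOR METHODS OF OPTIMAL ORDER FOR THE FIVE-POINT LAPLACIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Climent, Perea, Tortosa, and Zamora [Mathematics of Computation 73:691–717 (2004)] proved that alternating finitely many $P$-regular splittings of a symmetric positive definite matrix gives a convergent method. We determine how fast such a method can be for the five-point Laplacian on an $m\times m$ grid, when the splittings are point SOR splittings, each with its own ordering and its own parameter in $(0,2)$. The least number of sweeps that halves the energy norm of every error is of exact order $m^{1/3}$, whereas Young's optimal SOR method needs order $m$. Two values of the parameter suffice, and one does not. The lower bound also holds when every unknown has its own parameter in $[0,2]$, and for parallel multisplitting models with scalar weighting matrices. The results are asymptotic, and the constant in the upper bound is large.

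## 1. Introduction

Consider the linear system

$$Ax=b,\tag{1}$$

where $A$ is the five-point Laplacian with Dirichlet conditions on an $m\times m$ grid, so that there are $n=m^2$ unknowns. An ordering of the unknowns and a number $\omega\in(0,2)$ determine an SOR splitting $A=M-N$, which is $P$-regular. An alternating method applies several splittings in succession. After $k$ sweeps, with repetitions allowed, the error has been multiplied by

$$T=(M_k^{-1}N_k)\cdots(M_2^{-1}N_2)(M_1^{-1}N_1).\tag{2}$$

Benzi and Szyld [1] proved convergence for two $P$-regular splittings. Climent, Perea, Tortosa, and Zamora [3] treated any number of splittings, nonstationary iteration counts, and parallel versions based on Model A of Bru, Elsner, and Neumann [2]. They tested the parallel methods on system (1). For nonnegative splittings they also showed that the alternation is at least as fast as each of its components. These results do not say how much can be gained by alternating.

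For a single SOR splitting the speed is classical. With a consistent ordering and the parameter of Young [11], the rate of convergence is of order $1/m$, and Varga [9] showed that no other ordering is better. Variable parameters in the red–black ordering are studied by Young [12], and random reorderings for general matrices by Oswald and Zhou [7]. We know of no published product (2) of SOR sweeps that halves the error in $o(m)$ sweeps. If linear combinations of iterates are admitted, symmetric SOR with Chebyshev acceleration needs $O(m^{1/2})$ sweeps; see Sheldon [8], Habetler and Wachspress [4], and [12]. Multigrid methods are faster still, but they use corrections on coarse grids.

Our main result is that, over all orderings and all parameters in $(0,2)$,

$$\min\{k:\ \|T\|_A\le 1/2\}\quad\text{lies between}\quad m^{1/3}/116\quad\text{and}\quad Cm^{1/3},\tag{3}$$

where $C$ is an absolute constant. Thus alternation alone, with no auxiliary vectors, is asymptotically faster than Chebyshev-accelerated symmetric SOR.

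Section 2 contains the notation and two lemmas on products of sweeps. In Section 3 we prove the lower bound in (3) (Theorem 1), construct the orderings (Theorem 3), and prove the upper bound (Theorem 4). Section 4 deals with parallel synchronous methods.

## 2. Preliminary results

The points of $\Omega=\{1,\dots,m\}^2$ are called **sites**, and vectors are extended by zero to $\mathbb Z^2$. We write $\|\cdot\|$ for the Euclidean norm and $\langle u,v\rangle_A=u^TAv$. Then

$$\|e\|_A^2=\sum_{ss'}(e(s)-e(s'))^2,$$

where the sum runs over the edges of $\mathbb Z^2$. We call this quantity the **energy** of $e$. The adjoint of $T$ with respect to $\langle\cdot,\cdot\rangle_A$ is denoted by $T^*$.

The eigenvalues of $A$ are less than $8$, and the smallest one satisfies $m^{-2}\le\lambda_1\le2\pi^2m^{-2}$. Let $\phi$ be a corresponding eigenvector with $\|\phi\|=1$. For every matrix $T$,

$$\|T\|_A\ \ge\ \phi^TT\phi\ \ge\ 1-\|\phi-T\phi\|.\tag{4}$$

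**Definition 1.** To **relax** a site $s$ with parameter $\omega\in[0,2]$ is to replace the error component $e(s)$ by

$$(1-\omega)e(s)+\frac{\omega}{4}\sum_{s'\text{ adjacent to }s}e(s').$$

- A **sweep** relaxes every site once, in some order.
- An **SOR sweep** is a sweep with the same parameter at all sites.
- A **step** is a group of consecutive relaxations of a sweep at pairwise nonadjacent sites.

A relaxation multiplies the error by $I-\omega P_s$, where $P_s$ is the $A$-orthogonal projection onto the coordinate vector of $s$. Consequently:

- It never increases the energy. If $\omega>0$ and $e(s)$ changes by $\Delta$, then the energy falls by $4\Delta^2(2-\omega)/\omega$.
- Relaxations at nonadjacent sites commute.
- The adjoint of a sweep is the same sweep in reverse order.

If $d$ is the change produced by consecutive relaxations that start from $e$, then $\|d\|_A\le2\|e\|_A$. Counting the edges that leave the support of $d$, we obtain

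$$\|d\|^2\le\|e\|_A^2\ \text{ for one step},\qquad \|d\|^2\le2\|e\|_A^2\ \text{ if the sites lie on one grid line}.\tag{5}$$

It is convenient to work with $\omega=2$ and to perturb this value at the end.

**Definition 2.** A **schedule** is a product $T$ of SOR sweeps with parameters in $\{1,2\}$. Its **length** $|T|$ is the number of sweeps. If $\|T\|_A<1$, we define the norm

$$[v]_T=\langle(I-T^*T)^{-1}v,v\rangle_A^{1/2}=\max_{e\ne0}\frac{\langle e,v\rangle_A}{(\|e\|_A^2-\|Te\|_A^2)^{1/2}}.$$

Observe that $[v]_T\ge\|v\|_A$. The next two lemmas are variants of standard arguments on subspace corrections; see Xu [10].

**Lemma 1.** *Let $G$ be the red–black sweep with $\omega=1$, and let $W$ be a product, possibly empty, of sweeps with $\omega=2$. Then $\|GW^*\|_A<1$, and $[W\zeta]_{GW^*}\le4\|\zeta\|$ for every $\zeta$.*

*Proof.* Since $W$ is $A$-orthogonal, we may assume that $W=I$. Let $\Delta=Ge-e$. Then $\|e\|_A^2-\|Ge\|_A^2=4\|\Delta\|^2$ and $Ae=-M\Delta$, where the Gauss–Seidel matrix $M$ has Euclidean norm at most $8$. So $\Delta\neq0$ if $e\ne0$, and $\langle e,\zeta\rangle_A\le8\|\Delta\|\,\|\zeta\|$. □

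**Lemma 2.** *Let $T_1,\dots,T_q$ be schedules with $\|T_i\|_A<1$, and let $\nu$ be a positive integer. There is a schedule $T$, made of the $T_i$ and their adjoints, such that $|T|=4\nu\sum_i|T_i|$, $\|T\|_A<1$, and*

$$[v]_T\le\|v\|_A+\sqrt{q/\nu}\,\sum_{i=1}^q[v_i]_{T_i}\qquad\text{whenever } v=\sum_{i=1}^qv_i.$$

*Proof.* Put $H_i=T_i^*T_i$, $U=H_q\cdots H_1$, and $T=(U^*U)^\nu$. Given $e=e_0$, let $e_i=H_ie_{i-1}$ and $d_i=(\|e_{i-1}\|_A^2-\|e_i\|_A^2)^{1/2}$. The matrix $H_i$ is self-adjoint with spectrum in $[0,1]$, so $\|e_i-e_{i-1}\|_A\le d_i$. Also $\|e_i\|_A\le\|T_ie_{i-1}\|_A$. Hence

$$\langle e,v_i\rangle_A\le d_i[v_i]_{T_i}+\sum_{l<i}d_l\|v_i\|_A\le\sqrt q\,(\|e\|_A^2-\|Ue\|_A^2)^{1/2}[v_i]_{T_i},$$

and therefore $[v]_U\le\sqrt q\sum_i[v_i]_{T_i}$. For $0<t\le1$ we have

$$\frac1{1-(1-t)^{2\nu}}\le1+\frac1{2\nu t}.$$

Applied to $I-U^*U$, this gives $[v]_T^2\le\|v\|_A^2+[v]_U^2/(2\nu)$. □

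## 3. Sequential alternating SOR methods

### 3.1. Lower bounds

We first bound the distance that one sweep can move the error. The choice of the first completed row or column in the proof is the usual device for bounding the cutwidth of a grid.

**Lemma 3.** *If a sweep with parameters in $[0,2]$ changes $e$ by $\Delta$, then $\|\Delta\|\le13\,m^{2/3}\|e\|_A$.*

*Proof.* Let $\|e\|_A=1$, and let $Q\subset\Omega$ be a square with $r=\lceil m^{2/3}\rceil$ sites on each side. Stop the sweep as soon as a whole row or column of $Q$ has been relaxed. By symmetry, assume that it is a row, and let $s$ be the last site relaxed.

Every column of $Q$ not containing $s$ has a relaxed site $s_i$ adjacent, in that column, to an unrelaxed one. The change made so far has energy at most $4$, so $\sum_i\Delta(s_i)^2\le4$ over these columns. In the remaining column take $s_i=s$, for which $\Delta(s)^2\le1$ by (5).

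Let $D_i$ be the sum of the squared differences of $\Delta$ along the $i$th column of $Q$. Every site $s'$ of this column satisfies $\Delta(s')^2\le2\Delta(s_i)^2+2rD_i$. Thus

$$\sum_{s'\in Q}\Delta(s')^2\le10r+2r^2\sum_iD_i.$$

Cover $\Omega$ with at most $4m^2/r^2$ such squares, no site lying in more than four. Since $\|\Delta\|_A^2\le4$, we obtain $\|\Delta\|^2\le40m^2/r+32r^2\le168\,m^{4/3}$. □

**Theorem 1.** *Let $T$ be a product of $k$ sweeps, with arbitrary orderings and with parameters in $[0,2]$ that may depend on the site and on the sweep. Then*

$$\|T\|_A\ge\phi^TT\phi\ge1-58\,k\,m^{-1/3}.$$

*Proof.* All iterates of $\phi$ have energy at most $\lambda_1$. By Lemma 3, $\|\phi-T\phi\|\le13km^{2/3}\sqrt{\lambda_1}\le58km^{-1/3}$. Now use (4). □

If the parameter is kept fixed, changing the ordering does not improve on the order of Young's method. The proof uses the determinant bound of Kahan [5].

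**Theorem 2.** *Let $T$ be a product of $k\ge1$ SOR sweeps with arbitrary orderings and a common parameter $\omega\in(0,2)$. Then $\|T\|_A\ge1-(\pi k/m)^{2/3}$. In particular, $\|T\|_A\le1/2$ implies $k\ge m/9$.*

*Proof.* Put $\delta=1-\|T\|_A$. Since $\det T=(1-\omega)^{nk}$, we have $1-\delta\ge|1-\omega|^k$. For $\omega\ge1$ Bernoulli's inequality gives $\delta\le k(2-\omega)$, and for $\omega<1$ this bound is obvious.

Let $\Delta_j$ be the change made by the $j$th sweep when the initial error is $\phi$. The total loss of energy is at most $\lambda_1$, so by (4)

$$\delta^2\le k\sum_j\|\Delta_j\|^2\le\frac{k\lambda_1}{2(2-\omega)}.$$

Multiplying the two bounds, we get $\delta^3\le k^2\lambda_1/2\le(\pi k/m)^2$. □

### 3.2. Sweeps along ribbons

With $\omega=2$, a jump in the error can travel with the sweep and raise the error behind it. We guide a jump of width about $r$ along a winding ribbon, through $\mu$ consecutive sweeps, with $r$ of order $\mu^2$. The layers it leaves add up to a mound of width about $\mu r$. Two features keep the jump from dispersing: the profiles of consecutive ribbons sum to a constant, and every ribbon turns in a region that only the last few sweeps have reached. A related persistent drift occurs in event-chain sampling of the harmonic model; see Lei and Krauth [6].

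In this subsection $\omega=2$, and we work with finitely supported vectors on the infinite grid. Let $\Lambda$ be a large even integer, let $\mu\ge6$ be an integer, and put

$$r=\Lambda^2\mu^2,\qquad c_j=3(\mu+j)r.$$

The constants implied by $O(\cdot)$ depend neither on $\Lambda$ nor on $\mu$.

We turn the grid through $45^\circ$ and label the sites by the integer pairs $s=(\xi,\eta)$ with $\xi+\eta$ odd. The neighbors of $s$ are $(\xi\pm1,\eta\pm1)$, and the grid lines are the lines $\xi\pm\eta=\text{constant}$. Write $|s|=\max(|\xi|,|\eta|)$. The words horizontal and vertical refer to these coordinates.

**The path.** Consider a polygonal path made of parts $j=0,1,\dots,\mu+1$. Part $j$ has horizontal **runs** at the heights $-c_j,-c_j+2r,\dots,c_j$. They are visited upward if $j$ is odd and downward if $j$ is even. Each run crosses the axis $\xi=0$ and ends at $|\xi|=c_j$, where a vertical **link** leads to the height of the next run. The links have length $2r$, except the last link of each part, which has length $3r$ and leads to the next part.

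At each corner, the line that bisects the angle of the path is called a **joint**. It has the form $\xi\pm\eta=\text{even constant}$, and so it contains no site.

**The ribbons.** For a run at height $\eta_0$ put $t=\eta-\eta_0$, and for a link at abscissa $\xi_0$ put $t=\xi-\xi_0$. The corresponding **piece**, also called a run or a link, consists of the sites with $-r\le t<r$ that lie between its two joints. The **ribbon** $R_j$ is the union of the pieces of part $j$. For a site of a given piece of $R_j$ we use the following terms.

- Its **weight** is $\psi_j(s)=\cos^2(\pi t/2r)$.
- Its **front** neighbors are the two that lie ahead in the direction of the path. The other two are its **rear** neighbors.
- It is a **rim** site if $|t|\ge r-2$.

An edge is **proper** if its ends lie in the same piece or in consecutive pieces. We note that

$$\sum_{t=-r}^{r-1}\cos^2\frac{\pi t}{2r}=r,\qquad\sum_{t=-r}^{r-1}\cos^4\frac{\pi t}{2r}=\frac{3r}4.\tag{6}$$

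For $1\le j\le\mu$ the ribbons have the following properties.

(a) The pieces of $R_j$ and the first run of $R_{j+1}$ are pairwise disjoint and lie in $|s|\le c_j+4r$. The ribbon $R_j$ has $O(\mu)$ pieces, $O(\mu^2r^2)$ sites, and $O(\mu^2r)$ rim sites.

(b) If an edge leads from a site $s$ of one piece to a site $s'$ of the next, then $s'$ is a front neighbor of $s$, $s$ is a rear neighbor of $s'$, and the two sites have the same weight.

(c) The four edges at a site that is not on the rim are proper. An edge with both ends in $R_j$ either is a proper edge of the pieces of $R_j$ or joins two rim sites. The weight is $O(r^{-2})$ at rim sites and at their neighbors in $R_j$.

(d) All sites with $|s|<c_j-4r$ belong to both $R_j$ and $R_{j+1}$, and there $\psi_j+\psi_{j+1}=1$.

For (a), note that the runs occupy disjoint horizontal bands, and that each link is separated by its joints from the two runs it connects.

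For (b) and (c), by symmetry it suffices to consider a corner at the origin where the path turns from the direction $+\xi$ to the direction $+\eta$. The joint is $\xi+\eta=0$. The edges crossing it lead from $(-t-1,t)$ to $(-t,t+1)$, and these sites have transverse coordinates $t$ and $-t$. Both belong to their pieces when $|t|\le r-3$. For such $t$, an edge crossing the first or last joint of $R_j$ has just one end in $R_j$.

In (d), the two weights are the squared cosine and the squared sine of $\pi(\eta-c_j)/2r$.

**The orderings.** For $j=1,\dots,\mu$, the $j$th sweep relaxes

1. the first run of $R_{j+1}$, in red–black order;
2. the pieces of $R_j$, in the order of the path, where within each piece every site precedes its front neighbors;
3. all the remaining sites, in red–black order.

Nonadjacent relaxations commute, so all the orders allowed within a piece give the same result. In particular, we may suppose that a piece is relaxed line by line, along either family of grid lines.

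**The initial vector.** Number the grid lines parallel to the first joint of $R_1$ by $i=0,1,\dots$, starting next to the joint and moving into the first run. On that run put

$$e_0=-\psi_1\max(1-i/\Lambda,\,0),$$

and put $e_0=0$ elsewhere. By (6), the edges crossing the joint contribute $3r/4$ to the energy $\mathcal E$ of $e_0$. There are $O(\Lambda r)$ other nonzero differences, each of size $O(1/\Lambda)$. Hence

$$\mathcal E=\frac{3r}4+O(r/\Lambda),\qquad \|e_0\|^2\le\sum_s|e_0(s)|\le2\Lambda r.\tag{7}$$

We take $\Lambda$ so large that $\mathcal E\le r$. Let $e_j$ be the vector after $j$ sweeps, and put $\Delta_j=e_j-e_{j-1}$ and $\Delta_0=e_0$. Every intermediate vector has energy exactly $\mathcal E$. So its differences across edges, and the components of each $\Delta_j$, are at most $\sqrt r$ in modulus.

By a **segment** we mean at most $2r$ consecutive sites of a grid line.

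**Lemma 4.** *Let $0\le j\le\mu$.*

*(i) The vector $e_j$ and all earlier intermediate vectors vanish for $|s|>c_j+5r$.*

*(ii) The sum of $|\Delta_j|$ over any segment is $O(r)$.*

*(iii) If $j\ge1$, then $\sum_{s\notin R_j}\Delta_j(s)^2\le4r$.*

*Proof.* For $j=0$, (i) and (ii) follow from the definition of $e_0$. Let $j\ge1$. By induction and (a), after stages 1 and 2 of sweep $j$ the support lies in $|s|\le c_j+4r$. Stage 3 increases this radius by at most $2$, which proves (i).

Stages 1 and 3 consist of four steps in all, so (iii) follows from (5). Relaxing a piece line by line and using (5) again, we see that the sum of $\Delta_j^2$ over the intersection of a piece with a grid line is at most $2r$. A segment meets $O(1)$ pieces of $R_j$, and (ii) follows from the Cauchy–Schwarz inequality. □

A **row** of $R_j$ is a set $\gamma$ of $2r$ sites of one run that lie on a line $\xi+\eta=\text{constant}$ and are all at horizontal distance at least $2r$ from both corners of the run. We suppose that the runs are relaxed along these lines. Let $u_\gamma$ be the vector just after $\gamma$ has been relaxed in sweep $j$. For $s\in\gamma$, let $s^+$ be the front neighbor of $s$ on the next line. The size of the traveling jump is measured by

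$$F(\gamma)=\sum_{s\in\gamma}\psi_j(s)\,\bigl(u_\gamma(s)-u_\gamma(s^+)\bigr).$$

**Lemma 5.** *For every row $\gamma$ of $R_1,\dots,R_\mu$ we have $F(\gamma)=3r/4+O(r/\Lambda)$.*

*Proof.* We compare first the beginning and the end of one sweep, and then consecutive sweeps.

*One sweep.* Suppose that relaxing a site $s\in R_j$ changes $u$ into $u'$. Since $\omega=2$,

$$\sum_{s'\text{ rear}}\bigl(u(s')-u(s)\bigr)=\sum_{s'\text{ front}}\bigl(u'(s)-u'(s')\bigr).\tag{8}$$

We call the terms on the left inflows and those on the right outflows.

On a proper edge $ss'$, directed forward, the outflow at $s$ and the inflow at $s'$ have a common value $g(ss')$. If the edge lies within $R_j$, then

$$g(ss')=e_j(s)-e_{j-1}(s')=\bar e_j(s)-\bar e_j(s')+\tfrac12\bigl(\Delta_j(s)+\Delta_j(s')\bigr),\tag{9}$$

where $\bar e_j=(e_{j-1}+e_j)/2$. If the edge leads from $R_j$ to $R_{j+1}$, then $s'$ precedes $s$ both in sweep $j$ and in sweep $j+1$. Therefore the outflow in sweep $j$ and the inflow in sweep $j+1$ both equal $e_j(s)-e_j(s')$. Let $F_j$ be the sum of these differences over the proper edges from $R_j$ to $R_{j+1}$, each multiplied by the common weight of its ends. By (6), $F_0=3r/4+O(1)$.

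Let $S$ be either the part of $R_j$ relaxed up to and including a row $\gamma$, or the whole of $R_j$. Let $F$ denote $F(\gamma)$ or $F_j$, respectively. Multiply (8) by $\psi_j(s)$ and sum over $S$. By (a) and (c), the edges that are not proper contribute $O(\mu^2r\cdot r^{-2}\cdot\sqrt r)=O(\mu)$. Thus

$$F-F_{j-1}=\sum_{ss'}\bigl(\psi_j(s')-\psi_j(s)\bigr)g(ss')+O(\mu),$$

where the sum runs over the proper edges within $S$, directed forward.

Now substitute (9) and consider the coefficient of $\Delta_j(s)$.

- It is zero if all four neighbors of $s$ lie in $S$ and in the piece of $s$, because the front neighbors have the same two weights as the rear neighbors.
- It is $O(r^{-2})$ at rim sites.
- It is $O(1/r)$ at the remaining sites. These are next to a joint or on $\gamma$, so they lie in $O(\mu)$ segments.

By Lemma 4(ii) and the count of rim sites, the terms in $\Delta_j$ total $O(\mu)$. Define

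$$B_S(u)=\sum_{ss'\subset S}\bigl(\psi_j(s)-\psi_j(s')\bigr)\bigl(u(s)-u(s')\bigr),$$

where the sum now runs over all edges within $S$. Including the edges between rim sites again costs $O(\mu)$, and we arrive at

$$F-F_{j-1}=-B_S(\bar e_j)+O(\mu).\tag{10}$$

There are $O(\mu^2r^2)$ edges in $S$, and $\psi_j$ changes by $O(1/r)$ along each. Therefore

$$B_S(u)=O(\mu\sqrt r)\qquad\text{if }\|u\|_A^2\le r.\tag{11}$$

*Consecutive sweeps.* Write $B_j=B_{R_j}$. Then $B_j(u)=\sum_sf_j(s)u(s)$, where $f_j$ vanishes outside $R_j$ and, for $s\in R_j$,

$$f_j(s)=\sum_{s'\in R_j\text{ adjacent to }s}\bigl(\psi_j(s)-\psi_j(s')\bigr).$$

Inside a piece $f_j$ is a multiple of a second difference of the profile. Together with (c), this shows that $f_j=O(r^{-2})$, except on $O(\mu)$ segments next to the joints, where $f_j=O(1/r)$.

Let $1\le j<\mu$. By (a) and (d), $f_j+f_{j+1}$ vanishes outside the frame

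$$c_j-5r<|s|\le c_j+7r,$$

which can be covered by $O(\mu r)$ segments. By Lemma 4(i), on this frame $e_j$ is the sum of the $\Delta_i$ with $\max(j-3,0)\le i\le j$. So the sum of $|e_j|$ over the part of a segment lying in the frame is $O(r)$, and

$$(B_j+B_{j+1})(e_j)=O(\mu r\cdot r^{-2}\cdot r+\mu\cdot r^{-1}\cdot r)=O(\mu).\tag{12}$$

For $1\le j\le\mu$ we have

$$2\sum_{i=1}^{j}B_i(\bar e_i)=B_1(e_0)+\sum_{i=1}^{j-1}(B_i+B_{i+1})(e_i)+B_j(e_j).$$

Hence (10), (11), and (12) give $F_j-F_0=O(\mu^2+\mu\sqrt r)=O(r/\Lambda)$. One more application of (10) and (11) gives the same bound for $F(\gamma)-F_0$. □

We can now state the result for which the ribbons were built.

**Theorem 3.** *There are positive integers $\beta,\mu_0$ and a constant $C_0$ with the following property. Let $\mu\ge\mu_0$ be an integer, and let $Q$ be a square of the original grid with $\ell=\beta\mu^3$ sites on each side. Then there are $\mu$ sweeps of $Q$ with $\omega=2$ that take a vector $\zeta$ to a vector $y$, where*

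$$\|\zeta\|\le C_0,\qquad\sum_sy(s)=\ell^2.$$

*These two vectors and all the intermediate ones vanish outside $Q$ and on its outermost layer. Each sweep consists of $O(\ell^{4/3})$ steps.*

*Proof.* Let $\gamma$ be a row of $R_j$. By (6), (7), and Lemma 5,

$$\sum_{s\in\gamma}\bigl(u_\gamma(s)-u_\gamma(s^+)-\psi_j(s)\bigr)^2+\sum_{\text{other edges }ss'}\bigl(u_\gamma(s)-u_\gamma(s')\bigr)^2=\mathcal E-2F(\gamma)+\frac{3r}4=O(r/\Lambda).\tag{13}$$

Suppose that the line preceding $\gamma$ is also a row $\gamma'$. For $s\in\gamma$,

$$\Delta_j(s)=\bigl(u_\gamma(s)-u_\gamma(s^+)\bigr)-\bigl(u_{\gamma'}(s)-u_{\gamma'}(s^+)\bigr),$$

and $ss^+$ is one of the other edges in (13) for $\gamma'$. Hence $\sum_\gamma(\Delta_j-\psi_j)^2=O(r/\Lambda)$. By (6) and the Cauchy–Schwarz inequality,

$$\sum_{s\in\gamma}\Delta_j(s)=r+O(r/\sqrt\Lambda)\ge r/2$$

once $\Lambda$ is fixed large enough.

The ribbon $R_j$ has at least $3\mu$ runs, each of length at least $6\mu r$. For large $\mu$ it therefore has at least $8\mu^2r$ rows of this kind. Its other sites are within distance $O(r)$ of a corner. They are covered by $O(\mu r)$ segments and contribute $O(\mu r^2)$ to $\sum_s\Delta_j(s)$. By Lemma 4(i) and (iii), the sites outside $R_j$ contribute $O(\mu r^{3/2})$. So, for $\mu\ge\mu_0$, we have $\sum_s\Delta_j(s)\ge2\mu^2r^2$, and by (7)

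$$\sum_se_\mu(s)\ge\mu^3r^2.$$

Take $\beta=14\Lambda^2$, so that $\ell=14\mu r$, and center $Q$ at the origin. Lemma 4(i) gives the assertion on the supports, and it follows that the relaxations outside $Q$ have no effect. Multiply $e_0$ and $e_\mu$ by $\ell^2/\sum_se_\mu(s)\le196/\mu$ to obtain $\zeta$ and $y$. By (7), $\|\zeta\|\le196\sqrt2\,\Lambda^{3/2}$.

Finally, the sites of a piece with the same coordinate along the path are pairwise nonadjacent. So each sweep can be arranged in $O(\mu^2r)=O(\ell^{4/3})$ steps. □

### 3.3. Convergence in $O(m^{1/3})$ sweeps

We return to the original coordinates and take $Q=\{0,\dots,\ell-1\}^2$ in Theorem 3. From now on $C$ denotes absolute constants. Note that $\|y\|_A=\|\zeta\|_A\le C$.

We do not need to know the shape of $y$, because an average of its translates gives an approximate partition of unity. The translates are chosen by the sampling argument usually attributed to Maurey. Call $z\in\ell\mathbb Z^2$ **interior** if $z+\{0,\dots,2\ell-1\}^2\subset\Omega$.

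**Lemma 6.** *For every positive integer $q$ there are $\sigma_1,\dots,\sigma_q\in Q$ with the following property. For every vector $e$ there are numbers $g_z$, indexed by the interior points, such that $\sum_zg_z^2\le\|e\|^2/\ell^2$ and the vector*

$$v=\frac1q\sum_{i=1}^q\sum_zg_z\,y(\cdot-z-\sigma_i)\tag{14}$$

*satisfies*

$$\|v\|_A+\frac{\|e-v\|}{\ell}\le C\left(\|e\|_A+\frac{\|e\|}{\ell\sqrt q}\right).$$

*The constant $C$ does not depend on $q$, $\ell$, or $m$.*

*Proof.* Put $\varphi=q^{-1}\sum_iy(\cdot-\sigma_i)$ and $Y=\sum_{z\in\ell\mathbb Z^2}\varphi(\cdot-z)$. The energy of $\varphi$ is at most $C$, and so $\|\varphi\|\le C\ell$. The function $Y$ is periodic with mean $1$.

If the $\sigma_i$ are independent and uniform on $Q$, then the gradients of the periodized translates of $y$ are independent and have mean zero. The expected energy of $Y$ per period is therefore at most $C/q$. Fix a choice for which this bound holds. By the discrete Poincaré inequality, the Euclidean norm of $Y-1$ over one period is at most $C\ell/\sqrt q$.

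Let $g_z$ be the mean of $e$ on the cell $z+Q$ if $z$ is interior, and zero otherwise. The bound on $\sum_z g_z^2$ is immediate.

Fix any $z\in\ell\mathbb Z^2$. Let $\bar e$ be the mean of $e$, and $D_z^2$ its energy, on the block of $7\times7$ cells centered at $z+Q$. By the Poincaré inequality, $e-\bar e$ has norm at most $C\ell D_z$ on this block. So the mean on each of its cells differs from $\bar e$ by at most $CD_z$. If one of the nine points $z'\in\ell\mathbb Z^2$ with $\|z'-z\|_\infty\le\ell$ is not interior, then the block contains a cell disjoint from $\Omega$, and $|\bar e|\le CD_z$. In all cases, $|g_{z'}-\bar e|\le CD_z$ at these nine points.

On $z+Q$ and the sites adjacent to it,

$$v=g_zY+\sum_{z'}(g_{z'}-g_z)\,\varphi(\cdot-z').$$

Thus the energy of $v$ on the edges meeting this cell, and $\ell^{-2}$ times the squared norm of $e-v$ on it, are both at most $C(D_z^2+g_z^2/q)$. Summing over $z$ completes the proof. □

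**Theorem 4.** *There is an absolute constant $C$ such that, for every $m$, there are a number $\omega_m\in(1,2)$ and $k\le Cm^{1/3}$ SOR splittings of $A$, each with parameter $1$ or $\omega_m$, for which the matrix (2) satisfies $\|T\|_A\le1/2$.*

*Proof.* Say that a schedule $T$ **reaches the scale** $\ell$ if $\|T\|_A<1$ and

$$[e]_T\le2\|e\|_A+\|e\|/\ell\qquad\text{for all }e.$$

By Lemmas 1 and 2, the scale $\beta\mu_0^3$ is reached by a schedule of bounded length, made of $G$ and $G^*$.

Suppose that $T$ reaches the scale $\ell=\beta\mu^3$, with $\mu\ge\mu_0$. Let $q$ be an integer to be chosen, and take $\sigma_1,\dots,\sigma_q$ from Lemma 6. For fixed $i$, the squares $z+\sigma_i+Q$ with $z$ interior are disjoint and lie in $\Omega$.

Define a product $W_i$ of $\mu$ sweeps of $\Omega$ with $\omega=2$ as follows. Its $j$th sweep applies the translated $j$th ordering of Theorem 3 in each of these squares, and then relaxes the other sites in red–black order. The iterates of a translate of $\zeta$ vanish on the outermost layer of their square, so relaxations outside that square do not affect them. Hence

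$$W_i\,\zeta(\cdot-z-\sigma_i)=y(\cdot-z-\sigma_i)\qquad\text{for all interior }z.$$

Given $e$, write the vector (14) as $v=\sum_iW_i\zeta_i$, where

$$\zeta_i=\frac1q\sum_zg_z\,\zeta(\cdot-z-\sigma_i),\qquad\|\zeta_i\|\le\frac{C_0\|e\|}{q\ell}.$$

Apply Lemma 2 to the schedules $GW_i^*$, with $\nu=q^2$. By Lemma 1, we obtain a schedule $T'$ of length $4q^3(\mu+1)$, independent of $e$, such that

$$[v]_{T'}\le\|v\|_A+\frac{4C_0\|e\|}{\ell\sqrt q}.$$

Lemma 6 and the assumption on $T$ now give

$$[v]_{T'}+[e-v]_T\le C_1\left(\|e\|_A+\frac{\|e\|}{\ell\sqrt q}\right),$$

where $C_1$ **does not depend on $q$**. Apply Lemma 2 to $T'$ and $T$, with $\nu=\nu_0=\lceil2C_1^2\rceil$. The resulting schedule $T''$ reaches the scale $\ell\sqrt q$, and

$$|T''|=4\nu_0\bigl(|T|+4q^3(\mu+1)\bigr).$$

Choose $a=8\nu_0$ and $q=a^6$. Then $\ell\sqrt q=\beta(a\mu)^3$ and

$$\frac{|T''|}{a\mu}\le\frac12\,\frac{|T|}{\mu}+4q^3.$$

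By induction, for $\mu=\mu_0,a\mu_0,a^2\mu_0,\dots$, the scale $\beta\mu^3$ is reached by a schedule of length at most $C\mu$.

Stop at the first $\mu$ with $\beta\mu^3\ge m$. The corresponding schedule $T$ has length at most $Cm^{1/3}$. Since $\|e\|\le m\|e\|_A$, it satisfies $[e]_T\le3\|e\|_A$ for all $e$. This means that $\|T\|_A^2\le8/9$, and so $\|T^{12}\|_A\le(8/9)^6<1/2$. By continuity, the norm stays below $1/2$ when the parameter $2$ is replaced throughout by a number $\omega_m<2$ close enough to $2$. □

Theorems 1 and 4 prove (3). Observe that the orderings and parameters depend only on $m$. Combining Theorems 2 and 4, we can compare the alternating method with its components.

**Corollary 1.** *Let $0<\varepsilon\le1/2$. For every $b$ and every initial vector, the stationary alternating method that repeats the $k$ splittings of Theorem 4 reduces the $A$-norm of the error by the factor $\varepsilon$ in $O(m^{1/3}\log(1/\varepsilon))$ sweeps, that is, in $O(n^{7/6}\log(1/\varepsilon))$ relaxations. On the other hand, each of these splittings satisfies*

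$$\|(M_j^{-1}N_j)^k\|_A\ge1-O(m^{-4/9}).$$

## 4. Parallel synchronous alternating SOR methods

For $P$-regular multisplittings and arbitrary positive numbers of local iterations, the convergence theory in [3] for Models A, 1, and 2 uses weighting matrices that are multiples of the identity. In that case the error matrix after any number of global iterations is a convex combination of products of the local iteration matrices. The largest number of factors in these products is the number of sweeps that must be performed one after another. We call it the **parallel length** of the computation.

**Theorem 5.** *Let Model A, 1, or 2 be applied to system (1) with SOR splittings whose parameters lie in $(0,2)$, with scalar weighting matrices, and with any number of processors. If the error matrix $T$ satisfies $\|T\|_A\le1/2$, then the parallel length is at least $m^{1/3}/116$.*

*Proof.* The lower bound for $\phi^TT\phi$ in Theorem 1 is preserved under convex combinations. Now use (4). □

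So averaging over processors cannot improve the order attained in Theorem 4 by one processor. Processors can instead share the relaxations within each step. The relevant cost is then the total number of steps.

**Theorem 6.** *(i) Let $T$ be a product of $k$ sweeps with parameters in $[0,2]$, consisting of $\tau$ steps in all. If $\|T\|_A\le1/2$, then $k\tau\ge m^2/80$.*

*(ii) The sweeps of Theorem 4 can be arranged in $O(m^{5/3})$ steps. With $p$ processors, each relaxing one site per unit of time, they take time $O(m^{5/3}+m^{7/3}/p)$.*

*Proof.* (i) Let $\Delta_j$ be the change made by the $j$th sweep when the initial error is $\phi$. The steps of one sweep involve disjoint sets of sites, so (5) gives $\sum_j\|\Delta_j\|^2\le\tau\lambda_1$. By (4),

$$\frac14\le\Bigl\|\sum_j\Delta_j\Bigr\|^2\le k\tau\lambda_1\le\frac{2\pi^2k\tau}{m^2}.$$

(ii) The sweeps $G$ and $G^*$ have two steps. In a sweep of $W_i$, color the squares like a chessboard and treat all squares of one color simultaneously. Only scales $\ell<m$ occur in the products $W_i$, so by Theorem 3 every sweep has $O(m^{4/3})$ steps. Finally, a step with $w$ sites takes time $\lceil w/p\rceil$, and there are $O(m^{7/3})$ relaxations in all. □

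Observe that, by part (i), the order $m^{5/3}$ is the least possible number of steps for $O(m^{1/3})$ sweeps. Part (i) also shows that orderings with a bounded number of colors need order $m$ sweeps, however the parameters are chosen in $[0,2]$.

The constant in Theorem 4 is large, and we make no claim about performance on grids of practical size. The lower bound of order $m^{1/3}$ relies on each unknown being relaxed once per sweep with a parameter in $[0,2]$. Variable coefficients, higher dimensions, and nonscalar weighting matrices are not treated here.
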